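\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\tn}[1]{[\![#1]\!]}

\title{A Short Proof of the Dynamic Regret Bound for Hybrid Stochastic
Gradient Tracking Over Time-Varying Directed Networks}
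\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Yuan, Zhu and Wen bounded the dynamic regret of TV-HSGT, a variance-reduced
gradient tracking method for online optimization over time-varying digraphs.
Their analysis uses sixteen lemmas and the spectral radius of a $4\times4$
matrix. This paper gives a self-contained proof from three short lemmas and one
scalar inequality. The error in the agents' search directions is bounded by the
size of those directions, and a descent inequality, expanded agent by agent,
contains a negative term that cancels this bound. The assumptions are unchanged
and the constants are explicit. The admissible step sizes do not depend on the
strong convexity parameter, and their range exceeds the original one by at least
the condition number.
\end{abstract}

\section{Introduction}

In distributed online optimization, a network of agents follows the minimizer of
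a changing objective, of which each agent samples only its own part. On directed
networks, a standard tool is the AB/Push-Pull scheme \cite{XK,PSXN}, which mixes
decisions by row-stochastic weights and gradient trackers by column-stochastic
weights. It converges linearly on time-varying digraphs as well \cite{SXK,NNN}.
Shi et al.\ \cite{SYZW} combine it with the hybrid gradient estimator of
\cite{CO,TPPN} and call the result TV-HSGT. Their main theorem bounds its dynamic
regret without any bound on the gradients.

The proof in \cite{SYZW} follows the linear-system approach of \cite{PSXN,NNN}.
Each of four errors (consensus, tracking, optimality and estimation) is bounded
in terms of all four. A positive test vector then shows that the resulting matrix
is stable, and an adapted matrix norm converts stability into a regret bound.

For a fixed objective, other techniques are available, and we borrow from
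several. Nedi\'c et al.\ \cite{NOS} compare norms of whole sequences in a
small-gain argument. Scutari and Sun \cite{SS} rescale column-stochastic weights
into row-stochastic ones, and charge network errors to the squared local
directions in a descent inequality. Xin et al.\ \cite{XKK} analyze the hybrid
estimator under a fixed doubly stochastic matrix by summing the errors over time
and keeping the negative square of the average direction, a device also used for
SARAH \cite{SARAH}. Our argument is closest to \cite{SS,XKK}, and the one-step
contraction that we reprove is due to \cite{NNN2,NNN}. Recent descent analyses of
Push-Pull cover time-varying graphs \cite{FAB}, stochastic gradients on periodic
graphs \cite{WHAY}, and momentum on static graphs \cite{SMTPP}, the last again
through a $4\times4$ system. These works concern fixed objectives, and we know of
no other proof of the theorem of \cite{SYZW}.

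\begin{table}[t]
\centering
\caption{Comparison of the two analyses of TV-HSGT}
\label{tab}
\begin{tabular}{lcccc}
\toprule
Work & Lemmas (quoted) & Error relation & Step-size thresholds & Constant\\
\midrule
\cite{SYZW} & 16 (8) & $4\times4$ system & four, depending on $\mu$ & implicit\\
This paper & 3 (0) & one scalar inequality & one, free of $\mu$ & explicit\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares the two proofs. This paper contributes the following.
\begin{enumerate}
\item We remove the coupling among the errors. The descent term is expanded
separately for each agent, which produces the negative squares of all the local
directions and not only of their average. These directions therefore never have
to be estimated, and the consensus, estimation and tracking errors can be bounded
one after another, for every step size.
\item We apply the descent inequality to the instantaneous regret itself. No
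recursion for the distance to the minimizer is needed.
\item We recover the theorem of \cite{SYZW} on its entire step-size range, as a
consequence of an explicit bound valid on a larger range.
\end{enumerate}

Sections~\ref{sec:problem} and~\ref{sec:alg} recall the problem and the
algorithm. Section~\ref{sec:analysis} proves the regret bound,
Section~\ref{sec:example} tests its noise term on an example, and
Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:problem}

There are $n\ge2$ agents. At time $t\ge0$, agent $i$ hears agent $j$ when $(j,i)$
is an edge of the digraph $\mathcal G_t=(\{1,\dots,n\},\mathcal E_t)$. The agents
seek the minimizer $x_t^*$ of
\[
f_t(x)=\frac1n\sum_{i=1}^n f_{i,t}(x),\qquad
f_{i,t}(x)=\E\,\hat f_{i,t}(x;\xi_{i,t}),\qquad x\in\mathbb R^d,
\]
where $\xi_{i,t}$ is the sample drawn by agent $i$. The samples are the only
source of randomness, and $\F_t$ is generated by all samples drawn before
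time~$t$.

\begin{definition}[Dynamic Regret]
Let $\hat x_t=\sum_i[\phi_t]_i\,x_{i,t}$ be the average of the local decisions
with the weights $\phi_t$ of Lemma~\ref{lem:weights}. The dynamic regret is
\[
R_T^d=\sum_{t=1}^T\E\,r_t,\qquad r_t=f_t(\hat x_t)-f_t(x_t^*).
\]
\end{definition}

The change of the problem over time is measured by
\[
q_t=\max_i\sup_x\|\nabla f_{i,t+1}(x)-\nabla f_{i,t}(x)\|,\qquad
p_t=\|x_{t+1}^*-x_t^*\|,\qquad Q_T=\sum_{t=0}^{T-1}q_t^2 .
\]
We take $Q_T<\infty$, since otherwise there is nothing to prove. All six
assumptions below are those of \cite{SYZW}. As there,
Assumptions~\ref{a2} and~\ref{a3} are applied conditionally on the past, at
$\F_t$-measurable points $x,x'$.

\begin{ass}\label{a1}
Every $f_t$ is $\mu$-strongly convex, with $\mu>0$.
\end{ass}
\begin{ass}\label{a2}
$\E[\|\nabla\hat f_{i,t}(x;\xi_{i,t})-\nabla\hat f_{i,t}(x';\xi_{i,t})\|^2\mid\F_t]
\le L^2\|x-x'\|^2$.
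\end{ass}
\begin{ass}\label{a3}
Given $\F_t$, the noise $\nabla\hat f_{i,t}(x;\xi_{i,t})-\nabla f_{i,t}(x)$ has
mean zero and mean squared norm at most $\sigma^2$.
\end{ass}
By Jensen's inequality, $\nabla f_{i,t}$ and $\nabla f_t$ are $L$-Lipschitz. In
particular $\mu\le L$.

\section{The TV-HSGT Algorithm}\label{sec:alg}

Agent $i$ holds a decision $x_{i,t}$, a gradient estimate $z_{i,t}$ and a tracker
$y_{i,t}$. Bold letters denote the $n\times d$ matrices with these rows, and
$\|\cdot\|$ is the Euclidean or Frobenius norm. Let $\nabla F_t(\bx)$ and
$G_t(\bx)$ have rows $\nabla f_{i,t}(x_i)$ and
$\nabla\hat f_{i,t}(x_i;\xi_{i,t})$. Given a step size $\alpha>0$ and a mixing
parameter $\beta\in(0,1]$, TV-HSGT starts from any $\bx_0$, sets
$\by_0=\bz_0=G_0(\bx_0)$, and iterates
\begin{align}
\bx_{t+1}&=A_t(\bx_t-\alpha\by_t),\label{eq:x}\\
\bz_{t+1}&=(1-\beta)\bigl(\bz_t-G_{t+1}(\bx_t)\bigr)+G_{t+1}(\bx_{t+1}),\label{eq:z}\\
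\by_{t+1}&=B_t(\by_t+\bz_{t+1}-\bz_t).\label{eq:y}
\end{align}
By induction, all iterates are square integrable. The entries $[A_t]_{ij}$ and
$[B_t]_{ij}$ are positive if $(j,i)\in\mathcal E_t$ and zero otherwise.

\begin{ass}\label{a4}
Every $\mathcal G_t$ is strongly connected and contains all self-loops.
\end{ass}
\begin{ass}\label{a5}
$A_t\one=\one$, and the positive entries of $A_t$ are at least $a>0$.
\end{ass}
\begin{ass}\label{a6}
$\one^\top B_t=\one^\top$, and the positive entries of $B_t$ are at least $b>0$.
\end{ass}

\section{Convergence Analysis}\label{sec:analysis}

Assumptions~\ref{a1}--\ref{a6} are in force throughout, and $T\ge1$ is fixed. For
a sequence $u$ of random scalars or matrices, write
\[
\Delta u_t=u_{t+1}-u_t,\qquad
\tn{u}=\Bigl(\sum_{t=0}^{T-1}\E\|u_t\|^2\Bigr)^{1/2}.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality.

\subsection{Preliminary Lemmas}

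The three lemmas of this subsection are proved in the appendix. The first
supplies the weights that appear in the statement of the theorem.

\begin{lemma}\label{lem:weights}
There are stochastic vectors $\phi_t$ with $\phi_{t+1}^\top A_t=\phi_t^\top$.
Their entries, and those of the stochastic vectors $\pi_0=\one/n$,
$\pi_{t+1}=B_t\pi_t$, are bounded away from zero uniformly in $t$.
\end{lemma}

Let $\mathrm D_t\le n$ be the diameter of $\mathcal G_t$. Let
$\mathrm K_t\le n^2$ be its maximal edge utility, that is, the largest number of
paths that can share an edge when one shortest path is chosen for each ordered
pair of distinct nodes. As in \cite{SYZW}, fix $c,\tau\in(0,1)$ and
$\varphi,\psi,\eta>0$ such that, for all $t$,
\begin{gather}
1-c^2\le\frac{a^2\min(\phi_{t+1})}{\max^2(\phi_t)\,\mathrm D_t\mathrm K_t},\qquad
1-\tau^2\le\frac{b^2\min^2(\pi_t)}
{\max^2(\pi_t)\max(\pi_{t+1})\,\mathrm D_t\mathrm K_t},\label{eq:ctau}\\
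\varphi^2\ge1/\min(\phi_t),\qquad \psi\ge1/\min(\pi_t),\qquad
\eta\le\phi_t^\top\pi_t.\notag
\end{gather}
Necessarily $\varphi^2\ge n$, $\psi\ge n$ and $\eta\le\phi_0^\top\pi_0=1/n$.

For a stochastic vector $\omega$, put
$\|\bu\|_\omega^2=\sum_i\omega_i\|u_i\|^2$. The standard deviation
$\sd_\omega(\bu)=\|\bu-\one\omega^\top\bu\|_\omega$ is a seminorm, and expanding
the squares gives
\begin{equation}\label{eq:var}
\sd_\omega^2(\bu)=\|\bu\|_\omega^2-\|\omega^\top\bu\|^2
=\sum_{j<l}\omega_j\omega_l\|u_j-u_l\|^2 .
\end{equation}
With $\Pi_t=\operatorname{diag}(\pi_t)$, one lemma covers both communication
steps.

\begin{lemma}\label{lem:avg}
Let $(P_t,\omega_t,\rho)$ be either $(A_t,\phi_t,c)$ or
$(\Pi_{t+1}^{-1}B_t\Pi_t,\pi_t,\tau)$. Let
$\bu_{t+1}=P_t(\bu_t+\mathbf h_t)$ with square integrable terms, and put
$s_t=\sd_{\omega_t}(\bu_t)$ and $h_t=\|\mathbf h_t\|_{\omega_t}$. Then
\[
\Bigl(\sum_{t=0}^{T}\E s_t^2\Bigr)^{1/2}
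\le\frac{(\E s_0^2)^{1/2}+\rho\tn h}{1-\rho}.
\]
\end{lemma}

The last lemma concerns the estimation error $\be_t=\bz_t-\nabla F_t(\bx_t)$.

\begin{lemma}\label{lem:est}
We have $\tn\be\le N/\sqrt\beta$ and $\tn{\Delta\bz}\le2N$, where
\[
N=L\tn{\Delta\bx}+(\E\|\be_0\|^2)^{1/2}+\sqrt{nQ_T/\beta}+\beta\sigma\sqrt{nT}.
\]
\end{lemma}

\subsection{Main Results}

Put $g_t=\nabla f_t(\hat x_t)$ and $\bv_t=\Pi_t^{-1}\by_t$. Each row $v_{i,t}$
serves as an estimate of $ng_t$. The proof compares the size of the directions
with their error,
\[
Y_t=\|\by_t\|_{\phi_t},\qquad W_t=\|\bv_t-n\one g_t^\top\|_{\pi_t}.
\]
By \eqref{eq:x} and \eqref{eq:var}, the average
$\hat y_t=\sum_i[\phi_t]_i\,y_{i,t}$ satisfies
\begin{equation}\label{eq:mean}
\hat x_{t+1}=\hat x_t-\alpha\hat y_t,\qquad\|\hat y_t\|\le Y_t .
\end{equation}
The consensus and tracking errors are $C_t=\sd_{\phi_t}(\bx_t)$ and
$S_t=\sd_{\pi_t}(\bv_t)$, and the initial error vector of \cite{SYZW} is
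$V_0=[C_0^2,\ \E S_0^2,\ \|\hat x_0-x_0^*\|^2,\ \E\|\be_0\|^2]^\top$. Define
\begin{gather*}
\Gamma=\frac{\sqrt\psi}{1-\tau}+\sqrt{\frac n\beta},\qquad
\bar\alpha=\frac{1-c}{8L\varphi\Gamma},\\
H_T=\frac{2L\varphi\,C_0}{1-c}+(\E S_0^2)^{1/2}+(\E\|\be_0\|^2)^{1/2}
+\sqrt{nQ_T/\beta}+\beta\sigma\sqrt{nT}.
\end{gather*}

\begin{proposition}\label{prop}
For every $\alpha>0$,
\[
\tn W\le\frac{\alpha}{2\bar\alpha}\tn Y+2\Gamma H_T .
\]
\end{proposition}

\begin{proof}
Put $U=\frac{\varphi}{1-c}(C_0+\alpha\tn Y)$ and
$\Lambda=\frac{2L\varphi\alpha}{1-c}\tn Y+H_T$. The claim is that
$\tn W\le2\Gamma\Lambda$.

\emph{Decisions.} Subtracting the averages from $\bx_{t+1}$ and $\bx_t$ and using
\eqref{eq:mean}, we get
$\|\Delta\bx_t\|\le\varphi(C_{t+1}+C_t+\alpha Y_t)$. Lemma~\ref{lem:avg}, applied
to \eqref{eq:x}, therefore gives
\[
\varphi\tn C\le U,\qquad
\tn{\Delta\bx}\le\varphi\Bigl(2\,\frac{C_0+c\alpha\tn Y}{1-c}+\alpha\tn Y\Bigr)
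\le2U .
\]
By the definition of $H_T$, it follows that $L\varphi\tn C\le\Lambda$ and
$(\E S_0^2)^{1/2}+N\le\Lambda$.

\emph{Estimates and trackers.} Equation \eqref{eq:y} reads
$\bv_{t+1}=\Pi_{t+1}^{-1}B_t\Pi_t(\bv_t+\Pi_t^{-1}\Delta\bz_t)$, and
$\|\Pi_t^{-1}\Delta\bz_t\|_{\pi_t}\le\sqrt\psi\,\|\Delta\bz_t\|$. So
Lemmas~\ref{lem:est} and~\ref{lem:avg} give
\[
\tn\be\le\frac{\Lambda}{\sqrt\beta},\qquad
\tn S\le\frac{(\E S_0^2)^{1/2}+2\sqrt\psi\,N}{1-\tau}
\le\frac{2\sqrt\psi}{1-\tau}\Lambda .
\]

\emph{Directions.} Since $B_t$ is column stochastic and $\by_0=\bz_0$, the
$\pi_t$-average of $\bv_t$ is $\sum_iy_{i,t}=\sum_iz_{i,t}$. Hence
\[
W_t\le S_t+\Bigl\|\sum_i\bigl(z_{i,t}-\nabla f_{i,t}(\hat x_t)\bigr)\Bigr\|
\le S_t+\sqrt n\,\bigl(\|\be_t\|+L\varphi C_t\bigr).
\]
Inserting the three bounds yields
$\tn W\le\bigl(\frac{2\sqrt\psi}{1-\tau}+\sqrt{n/\beta}+\sqrt n\bigr)\Lambda
\le2\Gamma\Lambda$.
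\end{proof}

It remains to cancel the term $\tn Y$.

\begin{thm}\label{thm}
Let Assumptions~\ref{a1}--\ref{a6} hold, let $0<\beta\le1$ and
$0<\alpha\le\bar\alpha$, and put $\lambda=\alpha\mu n\eta$. Then, for every
$T\ge1$,
\begin{equation}\label{eq:main}
R_T^d\le\frac{L\|\hat x_0-x_0^*\|^2}{\lambda}+\frac{2Q_T}{\mu\lambda^2}
+\frac{8\Gamma^2H_T^2}{\mu\eta n^2}.
\end{equation}
\end{thm}

\begin{proof}
Since $\varphi\Gamma\ge n$, we have $\alpha nL\le1/8$ and $\lambda\le1$. For each
agent $i$,
\[
2\langle ng_t,v_{i,t}\rangle=n^2\|g_t\|^2+\|v_{i,t}\|^2-\|v_{i,t}-ng_t\|^2 .
\]
Multiply by $[\phi_t]_i[\pi_t]_i$ and sum over $i$. As
$[\pi_t]_iv_{i,t}=y_{i,t}$ and all weights are at most one,
\begin{equation}\label{eq:key}
2n\langle g_t,\hat y_t\rangle\ge\eta n^2\|g_t\|^2+Y_t^2-W_t^2 .
\end{equation}
Strong convexity gives $\|g_t\|^2\ge2\mu r_t$. By smoothness, \eqref{eq:mean} and
\eqref{eq:key},
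\begin{equation}\label{eq:descent}
f_t(\hat x_{t+1})-f_t(x_t^*)
\le r_t-\alpha\langle g_t,\hat y_t\rangle+\frac{L\alpha^2}2Y_t^2
\le(1-\lambda)r_t+\frac\alpha{2n}\Bigl(W_t^2-\frac12Y_t^2\Bigr).
\end{equation}
Next, $f_{t+1}-f_t$ is $q_t$-Lipschitz, $f_t(x_{t+1}^*)\ge f_t(x_t^*)$, and
$\|\hat x_{t+1}-x_{t+1}^*\|^2\le2r_{t+1}/\mu$. Thus
\begin{equation}\label{eq:drift}
r_{t+1}-\bigl(f_t(\hat x_{t+1})-f_t(x_t^*)\bigr)
\le q_t\|\hat x_{t+1}-x_{t+1}^*\|
\le\frac\lambda2r_{t+1}+\frac{q_t^2}{\mu\lambda}.
\end{equation}
Add \eqref{eq:descent} and \eqref{eq:drift}, take expectations, and sum over
$0\le t<T$. Since $\sum_{t<T}\E r_t\le r_0+R_T^d$, we obtain
\[
\frac\lambda2R_T^d\le r_0+\frac{Q_T}{\mu\lambda}
+\frac\alpha{2n}\Bigl(\tn W^2-\frac12\tn Y^2\Bigr).
\]
By Proposition~\ref{prop},
$\tn W^2\le(\frac12\tn Y+2\Gamma H_T)^2\le\frac12\tn Y^2+8\Gamma^2H_T^2$.
Together with $r_0\le\frac L2\|\hat x_0-x_0^*\|^2$, this proves \eqref{eq:main}.
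\end{proof}

We now put the result in the form stated in \cite{SYZW}. That paper takes
$0<\beta<1$ and $0<\zeta_0<(1-\beta)^{-2}-1$, and sets
\begin{gather*}
b_{1,t}=\Bigl[0,\ \frac{6n\beta^2\tau^2\psi}{1-\tau}q_t^2,\
\frac{4p_t^2}{\mu\alpha n\eta},\ (8+\zeta_0^{-1})n(1-\beta)^2q_t^2\Bigr]^\top,\\
b_2'=\Bigl[0,\ \frac{6n\tau^2\psi}{1-\tau},\ 0,\ n\Bigr]^\top .
\end{gather*}
It requires $\alpha$ to lie below four thresholds. We need only the first, called
$B_1$ there and $\alpha_1$ here, which is written out in
Appendix~\ref{app:cor}.

\begin{corollary}[{\cite[Theorem 1]{SYZW}}]\label{cor}
We have $\alpha_1\le\frac{5\mu}{6L}\bar\alpha$. Consequently, for every step size
admitted in \cite{SYZW},
\[
R_T^d=\mathcal O\Bigl(\|V_0\|+\sum_{t=0}^{T-1}\|b_{1,t}\|
+\beta^2\sigma^2T\|b_2'\|\Bigr).
\]
As in \cite{SYZW}, the implied constant depends on $\alpha,\beta,\mu,L$ and the
network constants, but not on $T$, $V_0$, $\sigma$, $p_t$ or $q_t$.
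\end{corollary}

\begin{remark}
The comparison matrix of \cite{SYZW} bounds $1-\alpha\mu n\phi_t^\top\pi_t$ by
$1-\alpha m_{11}$ with $m_{11}=\mu n$, whereas this step calls for
$m_{11}=\mu n\eta$. The correction lowers $\alpha_1$. Corollary~\ref{cor} covers
the larger range as printed, and hence the corrected range too.
\end{remark}

\begin{remark}\label{rem:p}
The bound \eqref{eq:main} does not involve $p_t$, but $Q_T$ carries the factor
$\lambda^{-2}$. When the minimizers move much less than the gradients, one may
prefer to have this factor on $p_t^2$. For $\alpha\le\frac{5\mu}{6L}\bar\alpha$,
and so on the whole range of \cite{SYZW}, Proposition~\ref{prop} also gives
\begin{equation}\label{eq:p}
R_T^d\le54L\Bigl(\frac{\|\hat x_0-x_0^*\|^2}{\lambda}
+\frac1{\lambda^2}\sum_{t=0}^{T-1}p_t^2
+\frac{4\Gamma^2H_T^2}{\mu^2\eta n^2}\Bigr).
\end{equation}
This variant is proved in Appendix~\ref{app:p} and is not used elsewhere.
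\end{remark}

\section{An Example}\label{sec:example}

For a fixed network, $\Gamma^2$ is of order $1/\beta$, so the noise term in
\eqref{eq:main} is of order $\beta\sigma^2T$. This order is attained. Take $d=1$,
$A_t=B_t=\one\one^\top/n$, $\bx_0=0$ and $\hat f_{i,t}(x;\xi)=x^2/2+\xi x$, with
independent samples uniform on $\{-\sigma,\sigma\}$. With bars denoting averages
over the agents,
\[
\hat x_{t+1}=(1-\alpha)\hat x_t-\alpha\bar e_t,\qquad
\bar e_{t+1}=(1-\beta)\bar e_t+\beta\bar\xi_{t+1}.
\]
Let $\alpha=\beta$. For small $\beta$ this choice is admissible here, and also in
\cite{SYZW} with $\zeta_0=\beta$, because all the thresholds are at least of
order $\sqrt\beta$. For $1\le k<t$, the coefficient of $\bar\xi_{t-k}$ in
$\hat x_t$ is $-\beta^2k(1-\beta)^{k-1}$. Hence
\[
\liminf_{T\to\infty}\frac{R_T^d}T
\ge\frac{\sigma^2\beta^4}{2n}\sum_{k\ge1}k^2(1-\beta)^{2k-2}
\ge\frac{\sigma^2\beta^4}{2n\,(1-(1-\beta)^2)^3}\ge\frac{\beta\sigma^2}{16n}.
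\]
In particular, no proof can make the constant in Corollary~\ref{cor} uniform in
$(\alpha,\beta)$.

\section{Conclusion}\label{sec:conclusion}

The regret bound for TV-HSGT follows from two facts. Up to initial errors, drift
and noise, the error in the local directions is at most half their size. The
descent inequality rewards their squared size by enough to pay for that error.
The argument gives explicit constants and a step-size condition free of $\mu$ and
$\eta$. We have not tried to optimize the dependence on the network.

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:weights}}

For $s>t$, put $(\phi_t^s)^\top=\frac1n\one^\top A_{s-1}\cdots A_t$. Along a
diagonal subsequence $s\to\infty$, these stochastic vectors converge for every
$t$, and the limits satisfy $\phi_{t+1}^\top A_t=\phi_t^\top$. By
Assumption~\ref{a4}, the set of nodes reached from a given node grows at each
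step until it contains all nodes. So a product of $n$ consecutive matrices $A_t$
(respectively $B_t$) has all entries at least $a^n$ (respectively $b^n$). This
gives $[\phi_t]_i\ge a^n$ for all $t$, and $[\pi_t]_i\ge b^n$ for $t\ge n$. For
$t<n$, the self-loops give $[\pi_t]_i\ge b^n/n$. \qed

\section{Proof of Lemma \ref{lem:avg}}

Drop the index $t$ and write $\omega'=\omega_{t+1}$. In both cases $P$ is row
stochastic and $\omega'^\top P=\omega^\top$. On an edge $(j,i)$, the product
$\omega_i'P_{ii}P_{ij}$ is at least $a^2\min(\phi_{t+1})$ in the first case, and
at least $b^2\min^2(\pi_t)/\max(\pi_{t+1})$ in the second. By \eqref{eq:ctau}, it
is at least $(1-\rho^2)\max^2(\omega)\mathrm{DK}$ in either case. Applying
\eqref{eq:var} to $\omega$, $\omega'$ and each row $P_i$ of $P$, we find
\begin{align*}
\sd_\omega^2(\bu)-\sd_{\omega'}^2(P\bu)
&=\sum_i\omega_i'\sd_{P_i}^2(\bu)
\ge\sum_{(j,i)\in\mathcal E}\omega_i'P_{ii}P_{ij}\|u_i-u_j\|^2\\
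&\ge(1-\rho^2)\max\nolimits^2(\omega)\sum_{j<l}\|u_j-u_l\|^2
\ge(1-\rho^2)\sd_\omega^2(\bu).
\end{align*}
The middle inequality is Cauchy--Schwarz along a shortest path from $j$ to $l$:
each path has at most $\mathrm D$ edges, and each edge lies on at most
$\mathrm K$ paths. Thus $\sd_{\omega'}(P\bu)\le\rho\sd_\omega(\bu)$ for every
$\bu$, and so $s_{t+1}\le\rho(s_t+h_t)$. By the triangle inequality,
$s=(\sum_{t=0}^T\E s_t^2)^{1/2}$ satisfies
$s\le(\E s_0^2)^{1/2}+\rho s+\rho\tn h$. \qed

\section{Proof of Lemma \ref{lem:est}}

Put $\bd_t=\nabla F_{t+1}(\bx_t)-\nabla F_t(\bx_t)$, so that
$\|\bd_t\|^2\le nq_t^2$, and
\[
\bu_t=G_{t+1}(\bx_{t+1})-G_{t+1}(\bx_t)
+\beta\bigl(G_{t+1}(\bx_t)-\nabla F_{t+1}(\bx_t)\bigr).
\]
The matrices $\bx_t,\bx_{t+1},\be_t,\bd_t$ are $\F_{t+1}$-measurable.
Assumptions~\ref{a2} and~\ref{a3} therefore give
$\tn\bu\le L\tn{\Delta\bx}+\beta\sigma\sqrt{nT}$ and
$\E[\bu_t\mid\F_{t+1}]=\nabla F_{t+1}(\bx_{t+1})-\nabla F_{t+1}(\bx_t)$. Now
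\eqref{eq:z} can be written in two ways:
\[
\Delta\bz_t=\bu_t-\beta(\be_t-\bd_t),\qquad
\be_{t+1}=(1-\beta)(\be_t-\bd_t)+\bigl(\bu_t-\E[\bu_t\mid\F_{t+1}]\bigr).
\]
The two terms of $\be_{t+1}$ are orthogonal in $L^2$. By this and the convexity
of the square,
\[
\E\|\be_{t+1}\|^2\le(1-\beta)^2\E\|\be_t-\bd_t\|^2+\E\|\bu_t\|^2
\le(1-\beta)\E\|\be_t\|^2+\frac{nq_t^2}\beta+\E\|\bu_t\|^2 .
\]
Summing gives $\beta\tn\be^2\le\E\|\be_0\|^2+nQ_T/\beta+\tn\bu^2\le N^2$. Finally,
$\tn{\Delta\bz}\le(\tn\bu+\beta\sqrt{nQ_T})+\beta\tn\be\le2N$. \qed

\section{Proof of Corollary \ref{cor}}\label{app:cor}

This appendix only compares constants. With the coefficients of \cite{SYZW}
substituted, the first threshold is given by
\begin{gather*}
\alpha_1^{-2}=\frac{2c^2(1+c^2)}{(1-c^2)^2}
\bigl(2nL^2\varphi^2(1+\delta_3)+\delta_2+2n\delta_4\bigr),\qquad
\delta_3=\frac8{n\mu^2}\Bigl(L^2\varphi^2+\frac{\delta_2}{n\eta}+\delta_4\Bigr),\\
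\delta_2=\frac{2\tau^2\psi}{(1-\tau)^2}\bigl(24L^2\varphi^2+3\beta^2\delta_4\bigr),
\qquad
\delta_4=\frac{48(1-\beta)^2(1+c)^2L^2\varphi^2}{1-(1-\beta)^2(1+\zeta_0)} .
\end{gather*}
First, $c^2\ge1/2$ and $\tau^2\ge1/2$. Indeed, if a node has $k$ in-neighbors
other than itself, then $a\le1/(k+1)$. The $n-1$ paths ending at that node share
$k$ edges, so $\mathrm K_t\ge(n-1)/k$. By \eqref{eq:ctau},
\[
1-c^2\le\frac{na^2}{\mathrm K_t}\le\frac n{n-1}\cdot\frac k{(k+1)^2}\le\frac12 .
\]
The same count with out-neighbors gives $1-\tau^2\le nb^2/\mathrm K_t\le1/2$.

Put $X=\psi/(1-\tau)^2\ge4$. Then $\delta_2\ge24L^2\varphi^2X$. The denominator
of $\delta_4$ lies in $(0,2\beta]$, so $\delta_4\ge24L^2\varphi^2(1/\beta-2)$.
Using $n\eta\le1$ and $\varphi^2\ge n\ge2$, we get
\[
n\delta_3\ge\frac{192L^2}{\mu^2}\,n\Bigl(X-2+\frac1\beta\Bigr)
\ge\frac{192L^2}{\mu^2}\Bigl(X+\frac n\beta\Bigr)
\ge\frac{96L^2}{\mu^2}\Gamma^2 .
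\]
Since $2c^2\ge1$ and $2(1+c^2)\ge(1+c)^2$,
\[
\alpha_1^{-2}\ge\frac{L^2\varphi^2}{(1-c)^2}\,n\delta_3
\ge\frac32\cdot\frac{L^2}{\mu^2}\,\bar\alpha^{-2}.
\]
Hence $\alpha_1\le\frac{5\mu}{6L}\bar\alpha<\bar\alpha$, and Theorem~\ref{thm}
applies. The right side of \eqref{eq:main} is
$\mathcal O(\|V_0\|+Q_T+n\beta^2\sigma^2T)$. The corollary follows because
$\|b_{1,t}\|\ge8n(1-\beta)^2q_t^2$ and $\|b_2'\|\ge n$. \qed

\section{Proof of the Variant in Remark \ref{rem:p}}\label{app:p}

Put $\theta_t=\phi_t^\top\pi_t$, $\varepsilon_t=\|\hat x_t-x_t^*\|$ and
$Z_t=\mu n\sqrt{\theta_t}\,\varepsilon_t$. Writing
$y_{i,t}=[\pi_t]_i\,ng_t+[\pi_t]_i(v_{i,t}-ng_t)$ shows that
\[
\|\hat y_t-n\theta_tg_t\|\le\sqrt{\theta_t}\,W_t,\qquad Y_t\le W_t+(L/\mu)Z_t .
\]
We use the standard fact that
$\|x-h\nabla f_t(x)-x_t^*\|\le(1-\mu h)\|x-x_t^*\|$ for $0<h\le1/L$
\cite[Lemma 10]{QL}. With $h=\alpha n\theta_t$, it gives
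$\varepsilon_{t+1}\le(1-\mu h)\varepsilon_t+\alpha\sqrt{\theta_t}\,W_t+p_t$. By
convexity of the square,
\[
\varepsilon_{t+1}^2\le(1-\mu\alpha n\theta_t)\varepsilon_t^2
+\frac\alpha{\mu n}\Bigl(W_t+\frac{p_t}{\alpha\sqrt\eta}\Bigr)^2 .
\]
Summing over $t<T$ and using $\mu\alpha n\theta_T\le1$, we obtain
\[
\Bigl(\sum_{t=0}^T\E Z_t^2\Bigr)^{1/2}\le\tn W+J,\qquad
J=\sqrt{\frac{\mu n}\alpha}\,\varepsilon_0+\frac{\tn p}{\alpha\sqrt\eta}.
\]
Thus $\tn Y\le(2L/\mu)(\tn W+J)$. Proposition~\ref{prop} now gives
$\tn W\le\frac56(\tn W+J)+2\Gamma H_T$, that is, $\tn W+J\le6(J+2\Gamma H_T)$.
Therefore
\[
R_T^d\le\frac L2\sum_{t=1}^T\E\varepsilon_t^2
\le\frac{18L\,(J+2\Gamma H_T)^2}{\mu^2\eta n^2},
\]
and \eqref{eq:p} follows by Cauchy--Schwarz. \qed

\end{document}
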